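\documentclass{article}
\usepackage{times}
\usepackage[scale=0.72]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\sr}{\texttt{smooth-rank}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\roc}{\mathrm{ROC}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\hmu}{\hat\mu}
\newcommand{\heta}{\hat\eta}
\newcommand{\hp}{\hat p}

\title{A Short Analysis of Active Bipartite Ranking\\ under H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Cheshire and Cl\'emen\c{c}on on active bipartite ranking
states that their algorithm \sr{} is PAC$(\epsilon,\delta)$ and draws on average
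at most $c'\int H\log(c''H/\delta)$ labels, where $H$ is a local, problem
dependent complexity. We give a short, self-contained proof, in every dimension
and for every H\"older exponent, of the slightly sharper bound
$c'(\int H)\log(c''\int H/\delta)$. Correctness is read directly from the
elimination rule through a Neyman--Pearson identity, and the sampling time is
bounded on each run by a single sum over cells. The printed statement cannot be
proved as it stands. It needs three corrections, concerning a degenerate case in
the definition of $H$, the estimation of the proportion of positive labels, and
the dependence of $c',c''$ on dimension and smoothness. We make these
corrections and justify each by a counterexample.
\end{abstract}

\section{Introduction}

A physician or a lender often needs an ordering of cases by risk more than a
predicted label for each case. \emph{Bipartite ranking} is the task of learning
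such an ordering from binary labels. Its quality is measured by the ROC curve,
and the best ordering is that of the posterior probability
$\eta(x)=\P(Y=1\mid X=x)$.

In the \emph{active} version of the task, the learner decides where to request
labels and when to stop. \citet{CLC23} studied it for a posterior that is
constant on the cells of a known grid. \citet{CC25} passed to H\"older
posteriors, for which they designed the elimination algorithm \sr{}. Their
Theorem~1 gives a PAC guarantee and a bound on the expected number of labels.
Its proof, the only one we know of, runs through four lemmas and thirteen
propositions.

\paragraph{Our contributions}
We prove that theorem in four lemmas, using nothing beyond Chernoff's bound and
elementary inequalities. We keep the features that make the result delicate:
labels are drawn one at a time, the confidence intervals are of
Kullback--Leibler type, the exploration parameter and the elimination rule are
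the original ones, and the bound holds in expectation. We also show that the
theorem is false as printed. Theorem~\ref{thm:main} is therefore a corrected
statement, and Section~\ref{sec:guar} lists the corrections.

\section{Background and Preliminaries}

\paragraph{Notation}
We write $\lambda$ for Lebesgue measure on $[0,1]^d$, $\kl$ for the Bernoulli
Kullback--Leibler divergence and $v(q)=q(1-q)$. The function $v$ is
$1$-Lipschitz on $[0,1]$. From $\kl(u,q)=\int_u^q (r-u)/v(r)\,dr$ and from
$\log r\le r-1$ respectively,
\begin{equation}\label{eq:kl}
\frac{(q-u)^2}{2\max_J v}\le \kl(u,q)\le\frac{(q-u)^2}{v(q)}
\end{equation}
for any closed interval $J\subset[0,1]$ containing $u$ and $q$. The symbol
$\lesssim$ hides a factor depending only on $d$ and on the exponent $\beta$
below.

\paragraph{Bipartite ranking}
The feature $X$ is uniform on $[0,1]^d$ and $p=\int\eta\in(0,1)$. A test
$\phi:[0,1]^d\to[0,1]$ has level $\int\phi(1-\eta)/(1-p)$ and power
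$\int\phi\eta/p$. A \emph{threshold test} of a scoring function $s$ equals $1$
on $\{s>a\}$, equals $0$ on $\{s<a\}$ and is constant on $\{s=a\}$, for some
$a$. The pairs (level, power) of these tests trace the broken line
$\alpha\mapsto\roc(s,\alpha)$. The regret of $s$ is
\[
d_\infty(s,\eta)=\sup_{0<\alpha<1}\{\roc(\eta,\alpha)-\roc(s,\alpha)\}\le 1 .
\]

\paragraph{Assumption on the posterior}
\citet{CC25} take $\eta$ to be $\beta$-H\"older with constant $1$ in each
coordinate. We need only the following consequence.
\begin{assumption}\label{ass}
For a known $\beta>0$, $|\eta(x)-\eta(y)|\le d\,\|x-y\|_\infty^\beta$ for all
$x,y\in[0,1]^d$.
\end{assumption}
\noindent Throughout, $\gamma=d/\beta$.

\paragraph{Policies and fixed confidence regime}
A policy queries points sequentially, and a query at $x$ returns a fresh
Bernoulli label of mean $\eta(x)$. After $\tau$ queries the policy returns a
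scoring function $\heta$. For $\epsilon,\delta\in(0,1)$, it is
PAC$(\epsilon,\delta)$ if
$\P(\tau<\infty,\ d_\infty(\heta,\eta)>\epsilon)\le\delta$ for every $\eta$
satisfying Assumption~\ref{ass}. Whenever $\tau$ is almost surely finite, this
says that $d_\infty(\heta,\eta)\le\epsilon$ with probability at least
$1-\delta$.

\paragraph{Problem complexity}
Let $m(x,z)=\lambda\{y:|\eta(y)-\eta(x)|\le z\}$. The gap and the complexity of
a point are
\begin{gather}
\Delta(x)=\inf\{z>0: z\,m(x,z)\ge\epsilon p(1-\eta(x))\}\wedge\frac{1-\eta(x)}2,
\label{eq:gap}\\
H(x)=\frac{\Delta(x)^{-\gamma}}
{\kl\big((\eta(x)-\Delta(x))_+,\ \eta(x)+\Delta(x)\big)},\nonumber
\end{gather}
with $H(x)=\infty$ if $\eta(x)=1$. The positive part only ensures that the
divergence is defined. We write $\Delta^\circ$ and $H^\circ$ for the quantities
printed in \citet{CC25}, in which the cap in \eqref{eq:gap} is $1-\eta(x)$. Thus
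$\Delta\le\Delta^\circ\le2\Delta$, and $H=H^\circ$ wherever
$\Delta^\circ\le(1-\eta)/2$.

\subsection{Related literature}

\paragraph{Comparison to the batch setting}
The expression of a deficit in ROC through an integral of $|\eta-a|$ over
misclassified points is a Neyman--Pearson computation, which appears in
\citet{CV09}. We rederive the form we need in \eqref{eq:np}.

\paragraph{Comparison to bandit problems}
Several of our tools are standard. \citet{KTAS12} and \citet{KK13} obtain bounds
in expectation from confidence intervals whose failure probabilities decay with
the global time. The left half of \eqref{eq:kl} is a local Pinsker inequality,
of the kind found in \citet{GMS19}. Drawing all labels in advance from a table
is described in \citet{LS20}. Charging samples to the cells of a partition is
usual for continuous armed bandits \citep{BMSS11}, and \citet{BCG21} convert
similar counts into integrals in Lipschitz optimisation.

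\paragraph{Novelty in comparison to \citet{CC25}}
The algorithm and the complexity are theirs, and build on \citet{CLC23}. For
correctness, they compare the elimination rule with the gaps and establish the
order of pairs of points by induction on time. Our argument involves neither
gaps nor pairs. It shares with their Proposition~2 the observation that the rule
counts the points that are still active. For the sampling time, they introduce
sample sizes, stopping times and favourable events for each subset of the
feature space. They then slice the space according to both $\Delta$ and $H$, and
must show that these quantities are stable under enlargement of the slices. We
use one random variable, the last time a confidence interval fails, and we need
no regularity of $\Delta$ or $H$.

\section{Main Theoretical Results}

\subsection{The \sr{} algorithm}

The algorithm partitions $[0,1]^d$ into dyadic cubes, called cells. Each cell is
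named after its lower corner $i$, which is where it is sampled. A cell of side
$h$ has \emph{resolution} $\rho=32d\,h^\beta$. With $\kappa=(32d)^\gamma$,
\begin{equation}\label{eq:cell}
\text{a cell of resolution $\rho$ has volume $\rho^\gamma/\kappa$, and $\eta$
varies by at most $\rho$ on it.}
\end{equation}
A cell is either active or removed. All active cells have the same resolution,
denoted $\rho$.

The \emph{arms} are the corners $i$, with means $\mu_i=\eta(i)$, together with
an arm $\star$ that queries a uniform point and so has mean $\mu_\star=p$. The
\emph{time} $t$ is the number of labels drawn so far. Arm $i$ has been pulled
$N_i$ times and has empirical mean $\hmu_i$, and we put $\hp=\hmu_\star$. Its
confidence interval $I_i$, width $w_i$ and exploration parameter $b_i$ are given
by
\[
I_i=\{q\in[0,1]:N_i\,\kl(\hmu_i,q)\le b_i\},\qquad w_i=|I_i|,\qquad
b_i=c\log(t^2w_i^{-\gamma}/\delta).
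\]
This determines $w_i\in(0,1]$ uniquely, since $|I_i|$ is a positive, continuous
and nonincreasing function of the value of $w_i$ inserted in $b_i$. An arm not
yet pulled has $I_i=[0,1]$ and $\hmu_i=0$. We omit $t$ from the notation.

The \emph{eligible} arms are the corners of active cells, and also $\star$ if
$w_\star>\hp/4$. The current precision, written $\Delta_{(t)}$ in \citet{CC25},
is
\[
D=\rho\vee\max\{w_i: i\text{ eligible}\}.
\]

\paragraph{Elimination rule}
Let $U_i$ be the set of active cells $j$ with $|\hmu_j-\hmu_i|\le6D$. An active
cell $i$ is \emph{removable} if
\begin{equation}\label{eq:rule}
D\le\hp/4,\qquad D\le1-\hmu_i,\qquad
D^{1+\gamma}|U_i|\le\epsilon\hp\,(1-\hmu_i).
\end{equation}
These are the conditions of \citet{CC25}, with the same constants.

\begin{algorithm}[H]
\caption{\sr}\label{alg}
\begin{algorithmic}[1]
\STATE Activate all cells of the coarsest dyadic grid with $\rho\le1/2$.
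\WHILE{some cell is active}
\IF{some cell is removable}
\STATE Remove every removable cell $i$, and set $\heta=\hmu_i$ on it.
\ELSIF{$D=\rho$}
\STATE Split every active cell into its $2^d$ children. Existing arms keep their
samples.
\ELSE
\STATE Pull an eligible arm of largest width.
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} $\heta$, or the ranking of the cells by $\heta$ with ties
broken arbitrarily.
\end{algorithmic}
\end{algorithm}

A \emph{round} is one pass through the loop. A removal or a split requires
$D\le1/2$. At such a round every existing arm has therefore been pulled, and
$t\ge2$. A split creates arms of width $1$ and is followed by a pull, so
finitely many rounds take place at each time.

The original description leaves the net unspecified and attaches each point to
its nearest neighbour in the net. Algorithm~\ref{alg} adopts the following
conventions instead. Neighbourhoods are dyadic cubes, the grid is finer by a
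constant factor and is refined one level at a time, and each round performs one
operation. The term $\rho$ in $D$ enforces the original requirement that the
discretisation error be at most the current precision.

\subsection{Theoretical guarantees for \sr}\label{sec:guar}

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $c=4$. Then \sr{} is PAC$(\epsilon,\delta)$.
For every $\eta$ satisfying Assumption~\ref{ass}, with $A=\int H$,
\[
\E[\tau]\le c'A\log(c''A/\delta)\le
c'\int_{[0,1]^d}H(x)\log\big(c''H(x)/\delta\big)\,dx,
\]
where $c',c''>0$ depend only on $d$ and $\beta$.
\end{theorem}

Apart from the conventions above, this differs from Theorem~1 of \citet{CC25} in
three respects. Appendix~\ref{app:lb} shows that the statement becomes false if
any one of the changes is undone.
\begin{enumerate}
\item \emph{The cap on the gap is halved.} When $\Delta^\circ=1-\eta$, the
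denominator of $H^\circ$ is infinite, and the point is counted as free. No PAC
policy satisfies the resulting bound. The original proof in fact works with the
denominator $\kl(\eta,\eta+\Delta^\circ/120)$. Theorem~\ref{thm:main} also holds
for $\Delta^\circ$ with that denominator: we use $H$ only through
\eqref{eq:H}, which the same calculation then gives up to a constant.
\item \emph{Arm $\star$ rests while its width is at most $\hp/4$.} The original
algorithm estimates $p$ as precisely as the hardest point. This alone can cost
more than the claimed bound.
\item \emph{The constants $c',c''$ depend on $d$ and $\beta$.} They are called
absolute in the original, whose proof refines the grid to mesh
$(\Delta^\circ/120)^{1/\beta}$ and so incurs a factor $120^{\gamma}$.
\end{enumerate}

\subsection{Sketch proof of Theorem \ref{thm:main}}

\paragraph{Proving \sr{} is PAC$(\epsilon,\delta)$}
At a threshold $a$, the deficit in ROC is at most $\int_M|\eta-a|/(p(1-a))$,
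where $M$ is the set on which $\heta$ and $\eta$ lie on opposite sides of $a$.
Divide $M$ into dyadic layers according to $|\eta-a|$. When the first point of a
layer is removed, the whole layer is still active and is counted in $U_i$. The
rule \eqref{eq:rule} then bounds its volume. This is Lemma~\ref{lem:pac}.

\paragraph{Upper bounding the expected sampling time}
Let $\sigma$ be the last time at which a confidence interval fails. After
$\sigma$, the cell of $x$ is split only if its resolution is at least of order
$\Delta(x)\wedge p$. Adding up the pulls cell by cell gives
$\tau\lesssim\sigma^3A\log(\tau/\delta)$ on each run, and $\E[\sigma^4]\le3$.
This is Lemma~\ref{lem:time}. The two lemmas together are
Theorem~\ref{thm:main}.

\section{Discussion and Perspectives}

The two halves of the proof are independent: the gap plays no part in
correctness, and the ROC curve plays none in the sampling time. Mistaken
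removals do not delay the algorithm, because the rule counts only active cells.
This is why a bound in expectation costs little more than a bound in
probability. We do not claim that $H$ is the optimal complexity where the cap in
\eqref{eq:gap} is attained, and we have not examined the lower bound of
\citet{CC25}.

\appendix

\section{Proof that \sr{} is PAC$(\epsilon,\delta)$}

Call a time \emph{valid} if $\mu_i\in I_i$ for every arm at that time. Let
$\sigma$ be the supremum of the invalid times $t\ge2$ of the run, with
$\sigma=1$ if there is none. By \eqref{eq:cell} and the definition of $D$, every
round at a valid time satisfies
\begin{equation}\label{eq:valid}
|\hp-p|\le D\vee(\hp/4),\qquad
|\hmu_j-\eta(y)|\le2D\quad\text{for all $y$ in an active cell $j$}.
\end{equation}

\begin{lemma}\label{lem:ci}
We have $\P(\sigma>1)\le\delta$ and $\E[\sigma^4]\le3$. At every time $t\ge2$,
every arm satisfies
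\begin{equation}\label{eq:width}
w_i\ge\frac1{4t},\qquad N_i\le\frac{8b_i\max_{I_i}v}{w_i^2}.
\end{equation}
\end{lemma}

\begin{proof}
Number the arms in the order of their first pull. Generate the $n$-th label of
the $k$-th arm by comparing its mean with $\xi_{k,n}$, where the $\xi_{k,n}$ are
independent and uniform on $[0,1]$. The identity of the $k$-th arm depends only
on the earlier rows of this table. Conditionally on those rows, Chernoff's bound
gives $\P(n\,\kl(\hmu,\mu)>b)\le2e^{-b}$, where $\mu$ is the mean of that arm
and $\hmu$ the average of its first $n$ labels. At time $t$ only $k,n\le t$
occur, and $b_i\ge4\log(t^2/\delta)$. So the probability that time $t$ is
reached and is invalid is at most $2t^2(\delta/t^2)^4\le2\delta t^{-6}$. Summing
over $t\ge2$ gives $\P(\sigma>1)\le\delta$ and
$\E[\sigma^4]\le1+2\sum_{t\ge2}t^{-2}\le3$.

For \eqref{eq:width}, we may assume $N_i\ge1$ and, by symmetry, $\hmu_i\le1/2$.
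The point $q=\hmu_i+1/(4N_i)$ has $v(q)\ge1/(16N_i)$, so
$N_i\kl(\hmu_i,q)\le1\le b_i$ by the upper bound in \eqref{eq:kl}. Hence
$w_i\ge1/(4N_i)\ge1/(4t)$. By the lower bound in \eqref{eq:kl}, both ends of
$I_i$ are within $(2b_i\max_{I_i}v/N_i)^{1/2}$ of $\hmu_i$. This is the second
inequality.
\end{proof}

\begin{lemma}\label{lem:pac}
If $\sigma=1$ and the algorithm stops, its output has regret at most $\epsilon$.
Hence \sr{} is PAC$(\epsilon,\delta)$.
\end{lemma}

\begin{proof}
If $\beta>1$, then $\eta$ is constant and every scoring function has zero
regret. So assume $\beta\le1$, which gives $\gamma\ge1$ and $\kappa\ge32$.

Fix $\alpha\in(0,1)$. Let $\phi$ and $\phi^*$ be threshold tests of level
$\alpha$ for the output and for $\eta$ respectively. However ties were broken,
there is a value $a$ of $\heta$ such that $\phi=1$ on $\{\heta>a\}$ and $\phi=0$
on $\{\heta<a\}$. By \eqref{eq:rule}, $a<1$. Let
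$M=\{x:(\eta(x)-a)(\heta(x)-a)\le0\}$, a nonempty set. Outside $M$ we have
$(\phi^*-\phi)(\eta-a)\le0$. Since $\eta-a=(1-a)\eta-a(1-\eta)$ and the two
tests have the same level,
\begin{equation}\label{eq:np}
(1-a)\int(\phi^*-\phi)\eta=\int(\phi^*-\phi)(\eta-a)\le\int_M|\eta-a| .
\end{equation}
It therefore suffices to show that $\int_M|\eta-a|\le\epsilon p(1-a)$.

Let $D(x)$ be the value of $D$ in the round that removes $x$. For $x\in M$,
\begin{equation}\label{eq:M}
|\eta(x)-a|+|a-\heta(x)|\le2D(x),\qquad |\eta(x)-a|\le2(1-a).
\end{equation}
The first inequality is \eqref{eq:valid}. The second is clear if $\eta(x)\ge a$.
Otherwise $\heta(x)\ge a$, and it follows from the first because
$D(x)\le1-\heta(x)\le1-a$.

Let $x_0$ be a point of $M$ that is removed earliest, and put $D_0=D(x_0)$.
Partition $M$ into
\[
M_0=M\cap\{|\eta-a|\le2D_0\},\qquad
M_k=M\cap\{2^kD_0<|\eta-a|\le2^{k+1}D_0\}\quad(k\ge1),
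\]
and discard the empty layers. For $k\ge1$, let $x_k$ be a point of $M_k$ that is
removed earliest, and put $D_k=D(x_k)$. By \eqref{eq:M}, $D_k\ge2^{k-1}D_0$ for
$k\ge1$. Moreover, for all $k\ge0$ and $y\in M_k$,
\begin{equation}\label{eq:layer}
|\eta(y)-a|+|a-\heta(x_k)|\le4D_k .
\end{equation}
Indeed, for $k=0$ each term is at most $2D_0$. For $k\ge1$, use
$|\eta(y)-a|\le2|\eta(x_k)-a|$ and \eqref{eq:M}.

Consider the round that removes the cell $i$ containing $x_k$. Every $y\in M_k$
still lies in an active cell $j$, and $|\hmu_j-\hmu_i|\le2D_k+4D_k$ by
\eqref{eq:valid} and \eqref{eq:layer}. So the cells of $U_i$ cover $M_k$. Their
resolution is at most $D_0$, because $\rho$ never increases. Also $\hp\le4p/3$
by \eqref{eq:rule} and \eqref{eq:valid}. Hence \eqref{eq:cell} and
\eqref{eq:rule} give
\[
\lambda(M_k)\le\frac{D_0^\gamma}{32}\,|U_i|
\le\Big(\frac{D_0}{D_k}\Big)^{\gamma}\,\frac{\epsilon p\,(1-\heta(x_k))}{24D_k}.
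\]
On $M_k$, by \eqref{eq:M} and \eqref{eq:layer},
\[
|\eta-a|\,(1-\heta(x_k))\le|\eta-a|\,(1-a)+|\eta-a|\cdot2D_k\le8D_k(1-a).
\]
Combining the last two displays and summing over the layers,
\[
\int_M|\eta-a|\le\frac{\epsilon p(1-a)}3\sum_k\Big(\frac{D_0}{D_k}\Big)^\gamma
\le\frac{\epsilon p(1-a)}3\Big(1+\sum_{k\ge1}2^{1-k}\Big)=\epsilon p(1-a).
\qedhere
\]
\end{proof}

\section{Proof of expected sampling time for \sr}

Put $g(x)=\Delta(x)\wedge p$.

\begin{lemma}\label{lem:split}
If the cell containing $x$ is split at a valid time, its resolution is at least
$g(x)/(10\kappa)$.
\end{lemma}

\begin{proof}
Call the cell $i$. In that round $D=\rho$. Suppose that $z=10\kappa D$ is less
than $g(x)$. Then $D<p/10$ and $D<(1-\eta(x))/10$, so \eqref{eq:valid} gives
$\hp\ge\frac45p$ and $1-\hmu_i\ge\frac45(1-\eta(x))$. The first two conditions
of \eqref{eq:rule} follow. By \eqref{eq:valid} again, $|\eta-\eta(x)|\le10D\le z$
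on all cells of $U_i$, so $|U_i|D^\gamma/\kappa\le m(x,z)$. As $z<\Delta(x)$,
\[
D^{1+\gamma}|U_i|\le\frac{z\,m(x,z)}{10}<\frac{\epsilon p(1-\eta(x))}{10}
\le\epsilon\hp\,(1-\hmu_i).
\]
Thus $i$ is removable, and the round cannot be a split.
\end{proof}

\begin{lemma}\label{lem:time}
The bounds on $\E[\tau]$ in Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
We may assume $A<\infty$, and we consider a run with $\sigma<\infty$. Define
\[
\Phi(x,z)=z^{-\gamma-2}\big(v(\eta(x))+z\big).
\]
This decreases in $z$, and $z\gtrsim z'$ implies $\Phi(x,z)\lesssim\Phi(x,z')$.

\smallskip\noindent\textbf{Step 1: comparing $\Phi$ with $H$.}
Since $\Delta\le(1-\eta)/2$,
\[
v(\eta)+\Delta=(\eta+\Delta)(1-\eta)+\eta\Delta
\le\tfrac32(\eta+\Delta)(1-\eta)\le3v(\eta+\Delta).
\]
The upper bound in \eqref{eq:kl} then gives
\begin{equation}\label{eq:H}
\Phi(x,\Delta(x))\le12H(x).
\end{equation}
By Markov's inequality, $\{\eta\le2p\}$ has measure at least $1/2$. For $x$ in
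this set, $2p\,m(x,2p)\ge p$, so $\Delta(x)\le2p$ and
$12H(x)\ge(2p)^{-\gamma-1}$. Hence $A\gtrsim p^{-\gamma-1}\ge1$. As
$\int\Phi(x,p)\,dx\le2p^{-\gamma-1}$, we obtain
\begin{equation}\label{eq:A}
\int\Phi(x,g(x))\,dx\le12A+2p^{-\gamma-1}\lesssim A .
\end{equation}

\smallskip\noindent\textbf{Step 2: charging the pulls to cells.}
Fix an integer $T$ with $2\le T\le\tau$, and interrupt the run just after the
$T$-th label. The cells $C_i$ present at that moment, active or removed,
partition $[0,1]^d$. Each arm other than $\star$ is the corner of one of them.
Let $\rho_i$ be the resolution of $C_i$ and put
\[
F_i=\frac{v(\mu_i)+\rho_i}{\rho_i^2}\ge\frac1{\rho_i}\ge1 .
\]
By \eqref{eq:width}, all exploration parameters at times $2,\dots,T$ are at most
$L=4\log(T^2(4T)^\gamma/\delta)\lesssim\log(T/\delta)$.

At most $\sigma+1$ pulls are made at times $0,\dots,\sigma$. If a corner $i$ is
pulled later, then $w_i=D>\rho\ge\rho_i$ and $\max_{I_i}v\le v(\mu_i)+w_i$. So
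$N_i\le8LF_i$ just before the pull, by \eqref{eq:width}. If $\star$ is pulled
later, then $w_\star=D>\min_i\rho_i$ and
$\max_{I_\star}v\le\hp+w_\star\le5w_\star$, so $N_\star\le40L\max_iF_i$.
Altogether,
\begin{equation}\label{eq:T}
T\lesssim\sigma+\log(T/\delta)\sum_iF_i .
\end{equation}

\smallskip\noindent\textbf{Step 3: summing over the cells.}
Call $C_i$ \emph{early} if it was created by a split at a time $t\le\sigma$. At
such a split every existing arm has been pulled, so at most $2^d\sigma$ cells
exist just after it. Applied to the last such split, this shows that there are
at most $2^d\sigma$ early cells. Each was created with resolution $2^{-\beta}D$,
which is at least $2^{-\beta}/(4\sigma)$ by \eqref{eq:width}. The early cells
thus contribute $\lesssim\sigma^3$ to $\sum_iF_i$.

Every other cell satisfies $\rho_i\gtrsim g(x)$ for all $x\in C_i$. For an
initial cell this holds because $\rho_i>2^{-\beta-1}$, and for the rest it is
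Lemma~\ref{lem:split}. By \eqref{eq:cell},
\[
F_i\le2\kappa\int_{C_i}\Phi(x,\rho_i)\,dx\lesssim\int_{C_i}\Phi(x,g(x))\,dx .
\]
By \eqref{eq:A}, these cells contribute $\lesssim A$.

\smallskip\noindent\textbf{Step 4: conclusion.}
As $A\gtrsim1$, inequality \eqref{eq:T} becomes $T\le B\log(T/\delta)$ with
$B=K\sigma^3A$. Here $K$ depends only on $d,\beta$, and we take it large enough
that $KA\ge2$. Since $\log(T/\delta)\le\log(2B/\delta)+T/(2B)$, we get
$T\le2B\log(2B/\delta)$. This holds for every integer $T$ with $2\le T\le\tau$,
so $\tau$ is finite and
\[
\tau\le2B\log(2B/\delta)\le6K\sigma^4A\log(2KA/\delta).
\]
By Lemma~\ref{lem:ci}, the first bound holds with $c'=18K$ and $c''=2K$. The
second is Jensen's inequality for the convex function
$u\mapsto u\log(c''u/\delta)$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{Lower bounds showing that the corrections are needed}\label{app:lb}

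Nothing in this appendix is used in the proof of Theorem~\ref{thm:main}.

\paragraph{The cap on the gap}
The next result rules out the bound with $H^\circ$ for every algorithm and every
choice of constants.

\begin{proposition}
Let $d=\beta=1$ and $\epsilon,\delta\in(0,1)$. There is a sequence of
$1$-Lipschitz posteriors with values in $(0,1)$ along which $\sup_xH^\circ(x)$
stays bounded, while $\E[\tau]\to\infty$ for every PAC$(\epsilon,\delta)$
policy.
\end{proposition}

\begin{proof}
Let $\eta_0(x)=1-(x-\ell)_+$ and $p_0=\int\eta_0$, where $\ell\in(0,\epsilon)$
is chosen by continuity so that $\ell=\epsilon p_0$. If two posteriors differ by
at most $\theta$, the corresponding runs can be coupled so that their first $T$
labels agree with probability at least $1-T\theta$.

\smallskip\noindent\textbf{Step 1: a PAC policy has
$\P_{\eta_0}(\tau\le T)\le\delta$ for all $T$.}
Take $0<\theta<1-\epsilon$ and $r=\theta(1-\epsilon-\theta)/2$. For $n\ge1$
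define
\[
G_n=[0,\ell+\theta]\setminus\bigcup_{k=0}^{n-1}
\Big(\frac kn,\frac{k+\theta^2}n\Big),\qquad
\eta_n=1-\mathrm{dist}(\cdot,G_n),\qquad p_n=\int\eta_n .
\]
Then $|\eta_n-\eta_0|\le\theta$ and
$\lambda(G_n)\ge\ell+\theta-\theta^2\ge\epsilon p_n+2r$. Under $\eta_n$ the
indicator of $G_n$ has level zero, so the optimal ROC curve is everywhere at
least $\epsilon+2r/p_n$.

Fix any scoring function $s$, and a threshold test $\phi$ of $s$ with
$\int\phi=r$. The integral of $\phi$ over the $n$ open intervals above tends to
$\theta^2r>0$, as one sees by approximating $\phi$ in $L^1$ by continuous
functions. For all large $n$, the test $\phi$ thus has positive level under
$\eta_n$, and power at most $r/p_n$. Comparing the two curves at any smaller
level gives $d_\infty(s,\eta_n)>\epsilon$. By Fatou's lemma and the coupling,
\[
\P_{\eta_0}(\tau\le T)\le
\liminf_n\P_{\eta_0}\big(\tau\le T,\ d_\infty(\heta,\eta_n)>\epsilon\big)
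\le\delta+T\theta .
\]
Now let $\theta\to0$.

\smallskip\noindent\textbf{Step 2: nearby posteriors with bounded $H^\circ$.}
Take $0<\theta<\ell/4$, $y_0=(1-\epsilon)\theta/4$ and $0<u<y_0/2$, and let
$\eta(x)=1-u-(x-\ell+\theta)_+$. By Step~1 and the coupling,
$\P_\eta(\tau\le T)\le\delta+2T\theta$. So $\E_\eta[\tau]\to\infty$ as
$\theta\to0$, however $u$ is chosen. Note that
\[
\epsilon p\ge\ell-\epsilon\theta-u>\ell-\theta+2y_0>\ell/2 .
\]
Write $y=1-\eta(x)$ and consider three cases.
\begin{itemize}
\item If $y\le y_0$, then $m(x,y)\le\ell-\theta+2y_0<\epsilon p$. So
$\Delta^\circ(x)=y$ and $H^\circ(x)=0$.
\item If $y_0<y\le\ell/4$, then $m(x,z)\le2z<\epsilon p$ for $z<y-u$, so
$\Delta^\circ(x)\ge y-u\ge y_0/2$. As
$\kl(a,q)\ge(1-a)\log\frac1{1-q}-\log2$, the denominator of $H^\circ(x)$ is at
least $y_0\log(1/u)-\log2$. Choosing $u$ small enough in terms of $\theta$
gives $H^\circ(x)\le1$ for all such $x$.
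\item If $y>\ell/4$, then $\Delta^\circ(x)\ge\epsilon py\ge\ell^2/8$, and
$H^\circ(x)\le(8/\ell^2)^3$ by \eqref{eq:kl}.\qedhere
\end{itemize}
\end{proof}

Step~1 also shows that no PAC policy stops almost surely on every problem. This
is why the event $\{\tau<\infty\}$ appears in our definition.

\paragraph{The estimation of $p$}
Suppose that $\star$ is always eligible, as in \citet{CC25}. Take $d=\beta=1$,
$\epsilon=\delta=1/4$ and $\eta(x)=1-u-x/2$, and let $u\to0$. Then $p=3/4-u$ and
$\Delta\ge(1-\eta)/8$, so $H\lesssim(1-\eta)^{-2}$ by \eqref{eq:kl}. The claimed
bound is therefore $O(u^{-1}\log(1/u))$.

The successive values of $1-\hmu_i$ at the corner $i=0$, from its first pull on,
form a reverse martingale of mean $u$. By Doob's maximal inequality, they all
stay at most $2u$ with probability at least $1/2$. With probability at least
$1/4$ we also have $\sigma=1$. On this event, removing the cell of $0$ requires
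$w_\star\le D\le2u$, while $p\in I_\star$. The upper bound in \eqref{eq:kl},
applied at an endpoint of $I_\star$, then forces $N_\star\gtrsim u^{-2}$. Hence
$\E[\tau]\gtrsim u^{-2}$.

\paragraph{The constants}
Take $d=1$, $\eta\equiv1/4$ and $\epsilon=\delta=1/2$, so that
$\Delta\equiv3/32$, and let $\beta\to0$. With absolute constants, the bound
would be $O(\beta^{-1}(32/3)^{1/\beta})$. On $\{\sigma=1\}$, the first removal
requires $h^\beta\le D\le\hp/4\le p/3=1/12$, and by then all $1/h$ grid points
have been sampled. Hence $\E[\tau]\ge12^{1/\beta}/2$. This uses only
$h^\beta\le D$, so it does not depend on the factor $32d$ in our choice of grid.

\end{document}
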